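# The price of output feedback in steering stationary non-Markovian Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alpago, Chen, Georgiou and Pavon found the least energy that steers the output of a linear stochastic system to a prescribed Gaussian law, when control and noise share the same channel. Their controller sees the whole state. We determine how much is lost when it sees only the noise-free output. Suppose the system is stable, time-invariant and of order $n$, starts in steady state, and the entire past of the output is known. Then the energy grows by a factor of at most $16n(1+\sqrt2)^{4n}$, whatever the poles, zeros, horizon and target. An example shows that this is optimal up to a factor $O(n^3\log n)$. The main tool is a converse to Robinson's energy-delay theorem. For an arbitrary initial covariance and observations starting at time zero, a randomized controller still loses at most $e^{O(n)}$. In that setting no bound survives, even for $n=2$, if stability or time invariance is dropped.

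## I. Introduction

Consider the linear stochastic system
$$
dx^u=Ax^u\,dt+Bu\,dt+B\,dw,\qquad y^u=Cx^u ,\tag{1}
$$
with $x^u(t)\in\mathbb R^n$ and $y^u(t)\in\mathbb R^p$. Here $w$ is an $m$-dimensional Wiener process whose increments after time $0$ are independent of $x^u(0)\sim\mathcal N(0,\Sigma_0)$, where $\Sigma_0>0$. Unless we say otherwise, the matrices are constant, $(A,B)$ is controllable and $C$ has full row rank. Given $T>0$ and $\Sigma>0$, the task is to achieve $y^u(T)\sim\mathcal N(0,\Sigma)$ with the least energy
$$
J(u)=\mathbb E\int_0^T u(t)'u(t)\,dt .
$$

For $C=I$ this is the Schrödinger bridge problem solved in [2]. For $p<n$ the output is in general not Markov, and the solution is due to Alpago, Chen, Georgiou and Pavon [1]. They assume that the state is observed, and name steering from partial observations as the next step. Feasibility and sufficient conditions for optimality under noisy output feedback appear in [3], and convex synthesis methods in [4], [5]. Bridges with partially specified end-point data are also studied in [6]. That non-minimum-phase zeros limit feedback performance is classical [7], with bounds that depend on where the zeros lie. We know of no earlier comparison of the state-feedback and output-feedback steering energies that is uniform over systems.

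Call these energies $J_x$ and $J_y$, and set
$$
\kappa=(1+\sqrt2)^4=33.97\ldots
$$
Let $R_n$ be the supremum of $J_y/J_x$ over stable systems of order $n$ in steady state, with the whole past of the output available. We prove that, for an absolute constant $c>0$ and all $n\ge2$,
$$
\frac{c\,\kappa^n}{n^2\log n}\le R_n\le 16\,n\,\kappa^n .\tag{2}
$$
So in this setting the full-state assumption of [1] can be removed at a price that depends on the order alone. No controller, linear or not, can improve the exponential rate of that price.

The upper bound rests on an inequality for spectral factors. Robinson's theorem [8] says that, among causal filters with a given gain, the minimum-phase one has the most energy on every interval $[0,\tau]$. We show that it has at most $16n\kappa^n$ times the energy of any stable, strictly proper filter of order $n$ with that gain. Related discrete-time prediction bounds depend on the zeros [9]. The nearest analytic results are the inequalities of Turán and Nazarov for exponential sums [10], [11], and Zhang's extrapolation bound [12], whose exponent is optimal up to a constant factor. Those compare one function on two intervals, whereas we compare two spectral factors on one interval and need the exact exponent.

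Section II recalls the state-feedback solution, and Section III states the problem. Section IV proves the upper bounds. Section V gives the examples.

## II. Background

Write $x,y$ for the uncontrolled processes, and put
$$
g(t)=Ce^{At}B,\qquad G(\tau)=\int_0^\tau gg'\,dt,\qquad S=\operatorname{Cov}y(T).
$$
Then $0<G(\tau)\le S$ for $0<\tau\le T$, and
$$
y^u(t)=y(t)+\int_0^tg(t-s)u(s)\,ds .\tag{3}
$$

We need the solution of [1] in a dual form. Let $0<D\le S$, and let $\Lambda>-D^{-1}$ be symmetric. Define $\Gamma_D=(I+D\Lambda)^{-1}$ and the symmetric matrix $\Pi_D=\Lambda\Gamma_D$. Both remain defined when $D$ is replaced by any matrix between $0$ and $D$. For fixed $\Lambda$, direct computation gives
$$
\begin{gathered}
\Gamma=I-D\Pi,\qquad \Pi D\Pi=\Pi-\Gamma'\Lambda\Gamma,\qquad d\Pi=-\Pi\,dD\,\Pi,\\
d(\Gamma D)=\Gamma\,dD\,\Gamma',\qquad d\log\det(I+D\Lambda)=\operatorname{tr}(\Pi\,dD).
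\end{gathered}\tag{4}
$$
Set
$$
\psi(D,\Lambda)=\log\det(I+D\Lambda)+\operatorname{tr}[\Pi_D(S-D)]-\operatorname{tr}(\Lambda\Sigma),\qquad
\Psi(D)=\sup_{\Lambda>-D^{-1}}\psi(D,\Lambda).
$$

Let $Z=\Gamma_DD=(D^{-1}+\Lambda)^{-1}$ and $W=D^{-1}(S-D)D^{-1}$. Up to a term independent of $\Lambda$, the function $\psi$ equals $\log\det Z^{-1}-\operatorname{tr}(ZW)-\operatorname{tr}(Z^{-1}\Sigma)$. This is concave in $Z^{-1}$ and is maximal when
$$
Z+ZWZ=\Sigma,\qquad\text{that is,}\qquad
Z=\Sigma^{1/2}\Big[\tfrac12I+\big(\tfrac14I+\Sigma^{1/2}W\Sigma^{1/2}\big)^{1/2}\Big]^{-1}\Sigma^{1/2}.\tag{5}
$$
This is the quadratic equation of [1], and the optimal state-feedback energy is
$$
J_x=\Psi(G(T)).\tag{6}
$$

To verify (6), let $z(t)=Ce^{A(T-t)}x^u(t)$ and evaluate $g,\Pi_G,\Gamma_G$ at the time to go $T-t$. For any non-anticipating finite-energy control that meets the target, Itô's formula for $z'\Pi_Gz$ gives
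$$
J(u)=\psi(G(T),\Lambda)+\mathbb E\int_0^T|u+g'\Pi_Gz|^2dt .
$$
Under the feedback $u=-g'\Pi_Gz$ we have $d(\Gamma_Gz)=\Gamma_Gg\,dw$. By (4), the terminal covariance is then $Z+ZWZ$, which equals $\Sigma$ for the maximizing $\Lambda$.

By (5), $\Psi$ is continuous in $(D,S,\Sigma)$ and is unchanged when all three are multiplied by the same positive number. For $p=1$,
$$
\Psi(S)=\log(S/\Sigma)-1+\Sigma/S .\tag{7}
$$

## III. Problem formulation

A controller that observes $y^u$ and remembers its inputs can recover $y$ from (3). We therefore describe its information by a filtration $\mathcal Y_t$ of the uncontrolled output, as is customary for well-posed loops [13]. There are two settings.

* **Steady state.** $A$ is Hurwitz, $x$ is stationary on $\mathbb R$, and $\mathcal Y_t$ is generated by $\{y(s):s\le t\}$.
* **Transient.** $\Sigma_0>0$ is arbitrary, and $\mathcal Y_t$ is generated by $\{y(s):0\le s\le t\}$.

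In both we adjoin an independent random seed to $\mathcal Y_0$. Let $J_y$ be the infimum of $J(u)$ over $\mathcal Y_t$-progressively measurable controls with $y^u(T)\sim\mathcal N(0,\Sigma)$. By Section II, $J_y\ge J_x$, and $J_x>0$ unless $\Sigma=S$.

**Problem 1.** *Determine the growth of $R_n=\sup J_y/J_x$. The supremum is over all steady-state systems of order $n$, with any $m$ and $p$, and over all $T>0$ and $\Sigma\ne S$.*

The relevant feature of $\mathcal Y_t$ is the prediction error
$$
H(\tau)=\operatorname{Cov}\big(y(T)-\mathbb E[y(T)\mid\mathcal Y_{T-\tau}]\big),\qquad G(\tau)\le H(\tau)\le S .
$$

Hats denote Laplace transforms. For Hurwitz $A$, a *causal spectral factor* is a real matrix function $k\in L^2(0,\infty)$ with $\hat k\hat k^*=\hat g\hat g^*$ on the imaginary axis. In steady state $S=G(\infty)$, and we have the Wold representation [14]
$$
y(t)=\int_{-\infty}^th(t-s)\,d\nu(s).\tag{8}
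$$
Here $h$ is the minimum-phase (outer) causal spectral factor, and $\nu$ is a Wiener process whose increments have the same past as $y$. For every causal spectral factor $k$,
$$
\int_0^\tau kk'\,dt\le H(\tau)=\int_0^\tau hh'\,dt .\tag{9}
$$
This is Robinson's inequality. It holds because white noise filtered by $k$ has the law of $y$, and the left side is the prediction error given the past of that noise.

## IV. Solution to the comparison problem

### A. A converse to the energy-delay theorem

For $\operatorname{Re}\zeta>0$ define, with principal square roots,
$$
f(\zeta)=\frac{\zeta\,\exp\big(\sqrt{1+\zeta^2}-\zeta\big)}{1+\sqrt{1+\zeta^2}},\qquad q(\zeta)=\sqrt{1+\zeta^{-2}} .
$$
Up to a rotation and the factor $e^{-\zeta}$, $f$ is the function in Kapteyn's bound for Bessel functions [15].

We have $f'/f=q-1$, and $f\to1$ at infinity. Thus $f$ increases along the positive axis. Also $\partial_\omega\log|f(a+i\omega)|=-\operatorname{Im}q(a+i\omega)$ has the sign of $\omega$. Hence
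$$
f(a)\le|f(\zeta)|\le1\qquad\text{for }\operatorname{Re}\zeta\ge a>0 .\tag{10}
$$
Since $q$ and $\zeta^{-1}$ have positive real parts,
$$
\operatorname{Re}\,(q-\zeta^{-1})=\operatorname{Re}\,\frac1{q+\zeta^{-1}}>0 .\tag{11}
$$

Let $A$ be Hurwitz with eigenvalues $\lambda_1,\dots,\lambda_n$, counted with multiplicity, and set
$$
F(s)=\prod_{j=1}^nf(s-\lambda_j),\qquad b(s)=\prod_{j=1}^n\frac{s+\bar\lambda_j}{s-\lambda_j}.
$$
Both are analytic and bounded by $1$ for $\operatorname{Re}s\ge0$. Write $\|\Phi\|^2=\frac1{2\pi}\int|\Phi(i\omega)|^2d\omega$.

The next proposition shows that, after filtering by $F$, the whole impulse response is controlled by its initial segment. The proof uses the classical identity between group delay and the shift of a signal's centroid. Exploiting a monotone phase is familiar from Beurling–Malliavin theory [16], and a different first-moment estimate appears in [12].

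**Proposition 1.** *Let $\gamma(t)=v_1'e^{At}v_2$ for $t\ge0$, where $v_1,v_2\in\mathbb R^n$, and let $\tau=2n+1$. Then*
$$
\|F\hat\gamma\|\le(1+\sqrt\tau)\,\|\gamma\|_{L^2(0,\tau)} .
$$

*Proof.* If $\Phi$ is the Fourier transform of $\phi$, with $\phi,t\phi\in L^2(\mathbb R)$, put
$$
\mu(\Phi)=\int_{\mathbb R}t|\phi(t)|^2dt=\frac1{2\pi}\int\bar\Phi\;i\partial_\omega\Phi\,d\omega .
$$
For a real phase $\vartheta(\omega)$ with bounded derivative, the product rule gives
$$
\mu(e^{i\vartheta}\Phi)=\mu(\Phi)-\frac1{2\pi}\int(\partial_\omega\vartheta)\,|\Phi|^2d\omega .\tag{12}
$$
On the imaginary axis $F$ and $b$ have bounded derivatives, so $\mu$ is defined for all the functions below.

Split $\hat\gamma=\hat\gamma_0+e^{-s\tau}\hat\gamma_1$, where $\gamma_0=\gamma\mathbf 1_{[0,\tau]}$ and $\gamma_1(t)=\gamma(t+\tau)$ for $t\ge0$. Put $Y=F\hat\gamma_1$. Multiplying by $\overline{Fb}$ on the imaginary axis gives
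$$
e^{i\vartheta}Y=\overline{Fb}\,\hat\gamma-\overline{Fb}\,\hat\gamma_0,\qquad e^{i\vartheta}:=e^{-i\omega\tau}\,\overline{Fb}/F .\tag{13}
$$
We estimate $\mu$ on each side.

For the left side, let $\zeta_j=i\omega-\lambda_j$. Then $\partial_\omega\arg F=\sum_j\operatorname{Re}(q(\zeta_j)-1)$ and $\partial_\omega\arg b=-2\sum_j\operatorname{Re}\zeta_j^{-1}$. By (11),
$$
-\partial_\omega\vartheta=\tau-2n+2\sum_j\operatorname{Re}\big(q(\zeta_j)-\zeta_j^{-1}\big)\ge1 .
$$
Since $Y$ is causal, $\mu(Y)\ge0$. So (12) gives $\mu(e^{i\vartheta}Y)\ge\|Y\|^2$.

For the right side, note that multiplication by $\bar F$ or $\bar b$ is the adjoint of a causal time-invariant contraction. It therefore preserves support in any half-line $(-\infty,t_0]$. The function $\bar b\hat\gamma=\hat\gamma/b$ is strictly proper and rational, with all its poles in the open right half-plane. Hence $\overline{Fb}\,\hat\gamma$ is the transform of a function supported in $(-\infty,0]$. The other term, $\overline{Fb}\,\hat\gamma_0$, is the transform of a function supported in $(-\infty,\tau]$ with norm at most $\|\hat\gamma_0\|$. Negative times contribute nonpositively to $\mu$, so $\mu(e^{i\vartheta}Y)\le\tau\|\hat\gamma_0\|^2$.

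Thus $\|Y\|\le\sqrt\tau\,\|\hat\gamma_0\|$. The claim follows from $F\hat\gamma=F\hat\gamma_0+e^{-s\tau}Y$. ∎

**Theorem 1.** *Let $A$ be an $n\times n$ Hurwitz matrix and $k$ any causal spectral factor. For all $\tau>0$ and $\theta\ge1$,*
$$
\int_0^{\theta\tau}kk'\,dt\le16\,n\,\kappa^n\,e^{3n(\theta-1)}\,G(\tau).\tag{14}
$$
*In particular, in steady state $G(\tau)\le H(\tau)\le16n\kappa^nG(\tau)$.*

*Proof.* Rescaling time preserves the hypotheses, so we may take $\tau=2n+1$. Fix $v\in\mathbb R^p$ and $a>0$. The row $Fv'\hat k$ belongs to the Hardy space $H^2$, so its norm on the line $\operatorname{Re}s=a$ is at most its norm on the imaginary axis. On that axis $|v'\hat k|=|v'\hat g|$. By Plancherel's theorem and (10),
$$
\int_0^{\theta\tau}|v'k|^2dt\le e^{2a\theta\tau}\|v'\hat k(a+\cdot)\|^2\le e^{2a\theta\tau}f(a)^{-2n}\|Fv'\hat g\|^2 .
$$
Proposition 1, applied to each entry of $v'g$, gives $\|Fv'\hat g\|^2\le(1+\sqrt\tau)^2\,v'G(\tau)v$.

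Choose $a=1/\sqrt8$. Then $\sqrt{1+a^2}=3a$ and $f(a)=e^{2a}/(3+\sqrt8)$, so that
$$
e^{2a\tau}f(a)^{-2n}=e^{2a}\kappa^n .
$$
Finally, $2a\tau\le3n$ and $e^{2a}(1+\sqrt{2n+1})^2\le e^{1/\sqrt2}(1+\sqrt3)^2n<16n$. ∎

### B. From prediction errors to control energy

**Proposition 2.** *If $0<D_1\le D_2\le S$, then $\Psi(D_2)\le\Psi(D_1)$. If $0<D\le S$ and $K\ge1$, then $\Psi(D/K)\le K\Psi(D)$.*

*Proof.* By (4), the derivative of $\psi$ with respect to $D$ in a direction $\Delta\ge0$ is $-\operatorname{tr}[\Pi_D\Delta\Pi_D(S-D)]\le0$. The admissible set for $\Lambda$ also shrinks as $D$ grows. This proves the first claim.

Integrating the same derivative along $tD$ gives
$$
\psi(D,\Lambda)=\operatorname{tr}[\Lambda(S-\Sigma)]-\int_0^1\operatorname{tr}[\Pi_{tD}D\Pi_{tD}(S-tD)]\,dt .
$$
Replacing $(D,\Lambda)$ by $(D/K,K\Lambda)$ multiplies both $\Lambda$ and $\Pi_{tD}D\Pi_{tD}$ by $K$, and increases $S-tD$. Hence $\psi(D/K,K\Lambda)\le K\psi(D,\Lambda)$. Take the supremum over $\Lambda$. ∎

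We now build a controller. Each new piece of information about $y(T)$ is answered by a minimum-energy open-loop input over the remaining time.

**Proposition 3.** *Let $0<L\le T$. Let $M(t)$, $T-L\le t\le T$, be a centered Gaussian process that is adapted to $\mathcal Y_t$, is a martingale in its own filtration, and satisfies $M(T)=y(T)$. Suppose that $D(\tau)=\operatorname{Cov}(M(T)-M(T-\tau))$ is absolutely continuous, that $D(L)>0$, and that $D\le KG$ on $[0,L]$. Then $J_y\le K\Psi(D(L))$.*

*Proof.* Let $\Lambda$ maximize $\psi(D(L),\cdot)$. Write $\Gamma(\tau),\Pi(\tau)$ for $\Gamma_{D(\tau)},\Pi_{D(\tau)}$, and let $\Xi=G^{-1}D\Pi$. Set $u=0$ before time $T-L$, and afterwards
$$
u(t)=-g(T-t)'\Big[\Xi(L)M(T-L)+\int_{T-L}^t\Xi(T-s)\,dM(s)\Big].\tag{15}
$$
The hypothesis $D\le KG$ implies $DG^{-1}D\le KD$, and so $\Xi'G\Xi\le K\,\Pi D\Pi$. Since $\operatorname{Cov}M(T-L)=S-D(L)$, the Itô isometry gives
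$$
J(u)\le K\Big(\operatorname{tr}\big[(\Pi D\Pi)(L)\,(S-D(L))\big]+\int_0^L\operatorname{tr}[\Pi D\Pi\,dD]\Big)<\infty .\tag{16}
$$

By (3), the stochastic Fubini theorem and $\Gamma=I-D\Pi$,
$$
y^u(T)=\Gamma(L)M(T-L)+\int_{T-L}^T\Gamma(T-s)\,dM(s).
$$
This vector is centered and Gaussian. By (4) and (5), its covariance is
$$
\Gamma(L)(S-D(L))\Gamma(L)'+\int_0^L\Gamma\,dD\,\Gamma'=ZWZ+Z=\Sigma .\tag{17}
$$
So the target is met exactly. Now substitute $\Pi D\Pi=\Pi-\Gamma'\Lambda\Gamma$ in (16). By (4) and (17), the expression multiplying $K$ equals $\psi(D(L),\Lambda)=\Psi(D(L))$. ∎

Combining the two subsections gives the upper bounds.

**Theorem 2.** *Let $A$ be an $n\times n$ Hurwitz matrix. For all $m$, $p$, $T>0$ and $\Sigma>0$:*

*(i) in steady state, $J_y\le16\,n\,\kappa^nJ_x$, and a linear, non-randomized control meets this bound;*

*(ii) in the transient setting, with randomization allowed, $J_y\le c_1^{\,n}J_x$ for an absolute constant $c_1$.*

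*Proof.* (i) Take $L=T$ and $M(t)=\int_{-\infty}^th(T-s)\,d\nu(s)$, so that $D=H$. By Theorem 1 we may take $K=16n\kappa^n$. Propositions 3 and 2 give
$$
J_y\le K\Psi(H(T))\le K\Psi(G(T))=KJ_x .
$$

(ii) Applying (14) with $k=g$ gives $G(2\tau)\le\beta G(\tau)$, where $\beta=16n\kappa^ne^{3n}$. We next show that
$$
H(\tau)\le64^nG(2\tau),\qquad 0<\tau\le T/2,\tag{18}
$$
using the polynomial from Turán's first main theorem [10].

Let $\chi(z)=\det(I-ze^{A\tau/n})$. Multiply $\chi$ by the Taylor polynomial of $1/\chi$ of degree $n-1$, and call the product $\sum_{j<2n}a_jz^j$. Then $a_0=1$ and $a_1=\dots=a_{n-1}=0$. The eigenvalues of $e^{A\tau/n}$ lie in the unit disk, so
$$
\sum_j|a_j|\le2^n\binom{2n-1}{n}\le8^n .
$$
The sum $\sum_ja_j\,y(T-j\tau/n)$ is the error of a $\mathcal Y_{T-\tau}$-measurable predictor of $y(T)$. Each sample in it equals $Ce^{A(2n-j)\tau/n}x(T-2\tau)$ plus a noise term of covariance at most $G(2\tau)$. The terms in $x(T-2\tau)$ cancel by the Cayley–Hamilton theorem. The triangle inequality now gives (18).

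Let $\tau_j=2^{-j}T$ and $t_j=T-\tau_j$. For $j\ge1$ define $M(t_{j+1})=\mathbb E[y(T)\mid\mathcal Y_{t_j}]$. Both $M(t_{j+1})$ and $M(t_{j+2})$ are known at time $t_{j+1}$. Use the seed to join them by an independent Brownian bridge with diffusion matrix $(H(\tau_j)-H(\tau_{j+1}))/\tau_{j+2}$.

This produces an adapted Gaussian process with independent increments. Its function $D$ is monotone and piecewise linear, with $D(\tau_{j+1})=H(\tau_j)\to0$. Thus $M$ is as in Proposition 3, with $L=T/4$. For $\tau_{j+2}\le\tau\le\tau_{j+1}$,
$$
D(\tau)\le H(\tau_j)\le64^nG(8\tau)\le64^n\beta^3G(\tau).
$$
Moreover $D(L)=H(T/2)\ge G(T/2)\ge G(T)/\beta$. Propositions 3 and 2 give $J_y\le64^n\beta^4J_x$. ∎

*Remark.* Both controls are also causal functions of the measured output $y^u$ (and, in (ii), the seed). In (ii) this follows by induction over the intervals $[t_j,t_{j+1}]$. In (i), the inner–outer factorization $\hat g=\hat h\Theta$ shows that $y^u$ is given by (8) with $d\nu$ replaced by $d\nu^u=d\nu+(\Theta u)\,dt$. Given the past before time $0$, this drift is an affine Volterra functional of $\nu$ with square-integrable kernel. Such a perturbation has the same filtration as $\nu$ and an equivalent law [17]. The whitening filter therefore recovers $\nu^u$, and hence $\nu$, causally from $y^u$.

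## V. Examples

The oscillator treated in [1] has the outer transfer function $\hat g=s/(s^2+s+1)$. In steady state $H=G$, and Proposition 3 gives $J_y=J_x$. To find systems at the other extreme we use the following bound.

**Proposition 4.** *In either setting, let $p=1$, $0<\tau\le T$ and $\Sigma\le H(\tau)$. Then*
$$
J_y\ge\big(\sqrt{H(\tau)}-\sqrt\Sigma\big)^2\big/\,G(\tau).
$$

*Proof.* By (3), the variable $y^u(T)-\int_{T-\tau}^Tg(T-s)u(s)\,ds$ differs from $y(T)$ by a $\mathcal Y_{T-\tau}$-measurable term. Its $L^2$ norm is therefore at least $\sqrt{H(\tau)}$. By the Cauchy–Schwarz inequality, that norm is at most $\sqrt\Sigma+\sqrt{G(\tau)J(u)}$. ∎

The bound covers nonlinear and randomized controllers. Since the seed can simulate independent sensor noise, it also covers noisy measurements of $y$. Below, $c$ and $c'$ denote positive absolute constants that may change from line to line.

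### A. The rate κ is attained

Let $n\ge2$ and $P(t)=\mathsf T_{n-1}(1-2t)$, where $\mathsf T_{n-1}$ is the Chebyshev polynomial. Take $m=p=1$ and, in steady state, the controllable canonical realization of
$$
\hat g(s)=\frac{N(s)}{(s+1/n)^n},\qquad N(s)=s^n\hat P(s)=\sum_{j=0}^{n-1}P^{(j)}(0)\,s^{n-1-j}.\tag{19}
$$
The function $g$ is the response to $P$ of the causal filter $(s/(s+1/n))^n$, whose gain is at most $1$. Since $|P|\le1$ on $[0,1]$, we get $G(1)\le1$.

Reflecting the zeros gives the causal spectral factor $\hat k(s)=(-1)^{n-1}N(-s)/(s+1/n)^n$. Its numerator is $s^n$ times the transform of $P(-t)$. Hence $P(-\,\cdot)=(I+V/n)^nk$, where $V$ is integration from $0$ and has norm at most $1$ on $L^2(0,1)$.

The function $\operatorname{arcosh}(1+2t)$ is concave, vanishes at $0$, and equals $\frac12\log\kappa$ at $1$. Therefore $P(-t)\ge\frac12\kappa^{(n-1)t/2}$ on $[0,1]$. By (9),
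$$
H(1)\ge\int_0^1k^2dt\ge\frac1{4e^2}\int_0^1\kappa^{(n-1)t}dt\ge\frac{c\,\kappa^n}{n}.\tag{20}
$$
So the bound $H\le16n\kappa^nG$ is optimal up to a factor $O(n^2)$.

Choose the target $\Sigma=H(1)/4$. Proposition 4 gives $J_y\ge H(1)/4\ge c\kappa^n/n$ for every $T\ge1$.

To bound $J_x$, iterate Markov's inequality for polynomials to get $|P^{(j)}(0)|\le(2n^2)^j$. Then $|\hat g(i\omega)|\le(2n^3)^n/|i\omega+1/n|$, and so $S\le n(2n^3)^{2n}$. As $T\to\infty$ we have $G(T)\to S$, and (6) and (7) give
$$
J_x\to\Psi(S)<\log(S/\Sigma)\le c'n\log n .
$$
For large $T$, therefore, $J_y/J_x\ge c\kappa^n/(n^2\log n)$.

### B. Halving the variance

The preceding target was tailored to the system. An exponential gap also occurs for the fixed target $\Sigma=S/2$. Let $n=3\ell$ and, in steady state,
$$
\hat g(s)=\frac{(1-s)^{2\ell}}{(1+s)^{3\ell}} .
$$
The function $k(t)=t^{\ell-1}e^{-t}/(\ell-1)!$ is a causal spectral factor, so $S=2^{1-2\ell}\binom{2\ell-2}{\ell-1}\ge1/(4\ell)$. The gamma density $k^2/S$ has mean below $\ell$ and variance below $\ell/2$. For $\tau=\ell+2\sqrt\ell$, Chebyshev's inequality and (9) give $H(\tau)\ge7S/8$.

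On the other hand, $\omega^4/(4+\omega^2)^3\le\min\{1/27,\ 1/(4+\omega^2)\}$. Plancherel's theorem on the line $\operatorname{Re}s=1$ yields
$$
G(\tau)\le\frac{e^{2\tau}}{2\pi}\int\frac{\omega^{4\ell}\,d\omega}{(4+\omega^2)^{3\ell}}\le\frac{e^{2\tau}\,27^{1-\ell}}4 .
$$
Since $e^2<8$, Proposition 4 gives, for every $T\ge\tau$,
$$
J_y\ge c\,\ell^{-1}e^{-4\sqrt\ell}(27/e^2)^\ell\ge c'(3/2)^n .
$$
By (7), $J_x\to\log2-\frac12<\frac15$ as $T\to\infty$.

### C. Stability and time invariance are needed

In the transient setting, let $\varepsilon=e^{-\ell}$ with $\ell\to\infty$, and take
$$
A=\operatorname{diag}(1,0),\quad B=\operatorname{diag}(\varepsilon,1),\quad C=[1\ \ 1],\quad\Sigma_0=\operatorname{diag}(\varepsilon^2,1),\quad T=2\ell,\quad\Sigma=e^{2\ell}/8 .
$$
Here $G(\tau)=\varepsilon^2(e^{2\tau}-1)/2+\tau$ and $S=G(T)+e^{2\ell}+1$. Thus $e^{-2\ell}(G(T),S,\Sigma)\to(\frac12,\frac32,\frac18)$. By continuity and scale invariance of $\Psi$, the energy $J_x$ stays bounded.

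To bound $H(\ell)$ from below, reveal the whole path of $w_1$ to the observer. The data on $[0,\ell]$ then reduce to $\xi e^t+x_2(0)+w_2(t)$, where $\xi=x_1(0)$. The posterior precision of $\xi$ is
$$
e^{2\ell}+1+\int_0^\ell e^{2t}dt\le2e^{2\ell}.
$$
Up to known terms and independent future noise, $y(T)$ equals $(e^{2\ell}-e^\ell)\xi$. Hence $H(\ell)\ge(e^\ell-1)^2/2$, while $G(\ell)\le\ell+1$. Proposition 4 gives $J_y\ge(1-o(1))\,e^{2\ell}/(8\ell)\to\infty$.

Finally, substitute $\tilde x=e^{-2t}x$ and use the target $e^{-4T}\Sigma$. Neither energy changes. The new system has the Hurwitz matrix $\operatorname{diag}(-1,-2)$ and the time-varying input matrix $e^{-2t}B$.

Together with Theorem 2, the three examples prove the following.

**Theorem 3.** *There is an absolute constant $c>0$ with the following properties.*

*(i) For all $n\ge2$, the steady-state ratio satisfies $c\kappa^n/(n^2\log n)\le R_n\le16n\kappa^n$. Hence $R_n^{1/n}\to(1+\sqrt2)^4$. The lower bound already holds with one input and one output.*

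*(ii) For every $n$ divisible by $3$ there is a steady-state system of order $n$, with one input and one output, for which halving the output variance has $J_x<1/5$ and $J_y\ge c(3/2)^n$ over every sufficiently long horizon.*

*(iii) In the transient setting with $n=2$, the ratio $J_y/J_x$ is unbounded over unstable time-invariant systems. It is also unbounded over systems with constant Hurwitz $A$ and time-varying $B$.*

We have not determined the exact polynomial factor in (i). The exact exponential rates for the transient setting and for a fixed ratio $\Sigma/S$ also remain open.
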